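# One-Scalar Sensitivity Estimation for Differentially Private Push-Sum and Its Limits on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Differentially Private Perturbed Push-Sum (DPPS) protocol scales its noise to an upper bound on the disagreement among $N$ vectors in $\mathbb R^d$. It obtains this bound from one broadcast scalar per node. We study how tight such a bound can be if it must never underestimate. We measure the *overhead* in a run driven only by Laplace noise of a fixed scale: the expected estimate, divided by the expected disagreement plus the expected norm of one noise vector. The weights are doubly stochastic and known, and $d\ge\ln N$. On the directed ring, the DPPS estimator has overhead $\Omega(N^{3/2})$ for every valid choice of its constants. We construct one-scalar estimators with overhead $O(1)$ on every fixed network with symmetric or circulant weights, $O(N^{1/4})$ on every fixed network, and $O(N^{1/2})$ on every time-varying network. The exponents $1/4$ and $1/2$ are optimal in high dimension. For infinitely many $N$, we construct networks on which no interactive estimator broadcasting at most $d/N^8$ bits per round improves them.

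## I. Introduction

The Perturbed Push-Sum protocol [2] lets a directed network track the average of vectors that keep changing. Zhou, Xue, and Chen [1] proposed a private version, DPPS, in which every node adds Laplace noise to its message. The noise is proportional to an upper bound on the *sensitivity*, the largest $L_1$ distance between the vectors of two nodes. No node observes this distance. In DPPS, each node therefore broadcasts a discounted sum of the norms of its own perturbations and noise, and the network takes the maximum. With tuned constants and frequent synchronization, this estimate is reported to be accurate on ten nodes. (We refer throughout to the first version of [1]. A later version studies sample-level privacy instead.)

The first question is how accurate one scalar per node can be in general. An overestimate causes excess noise, which in turn raises the next estimate. An estimator that sees only norms cannot detect cancellation among the noise vectors, and on the ring it loses a factor of order $N^{3/2}$. Adding up the distances between neighbors along a path still loses a factor of order $\sqrt N$.

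The second question is whether any loss is unavoidable. Each node sees its in-neighbors' entire messages in every round. The nodes thus hold heavily overlapping information, and an estimator may exploit the whole history. Lower bounds for deterministic estimation with disjoint inputs, such as those in [8], do not cover this situation.

Earlier work treats related problems. Melbourne et al. [3] give a norm-based stopping rule for noiseless vector consensus. Geometric monitoring [4] checks local vectors against a common reference vector, which has to be communicated. Random sketches [5] estimate all $L_1$ distances within a constant factor from $O(\log(N/\delta))$ scalars per node. They may underestimate with probability $\delta$, however, and so do not support the pure privacy guarantee of [1]. The size of the disagreement in noisy consensus has been related to effective resistance [6], [7]. We know of no earlier bounds on how well the nodes can *certify* that size.

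Our contributions concern estimators that never underestimate, with known doubly stochastic weights and $d\ge \ln N$. Overhead is measured at a fixed noise scale (Definition 2).

- We give a one-scalar estimator that compares moving averages of the messages that the nodes already receive. Its overhead is $O(1)$ for every fixed normal weight matrix, including the fixed directed topologies of [1]. It is $O(N^{1/4})$ for every fixed matrix.
- We give a one-scalar estimator with overhead $O(N^{1/2})$ on time-varying networks.
- For infinitely many $N$, we prove lower bounds of $N^{1/4}e^{-O(\sqrt{\ln N})}$ on a fixed network and $\Omega(N^{1/2}/\ln^{3/2}N)$ on a periodic one. They allow arbitrary computation, memory and interaction, and up to $d/N^8$ broadcast bits per round.

Section II states the problem. Section III presents the estimators, and Section IV gives the guarantees. Section V analyzes the ring and constructs the hard networks. Section VI concludes, and the Appendix proves the lower bounds.

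**Table I. Main symbols**

| Symbol | Description |
|---|---|
| $N$, $d$ | number of nodes, dimension of the shared vectors |
| $\mathbf u_i^{(t)},\mathbf n_i^{(t)},\mathbf y_i^{(t)}$ | perturbation, noise and message of node $i$ |
| $\Delta^{(t)}$, $S^{(t)}$ | real and estimated sensitivity |
| $R_t$, $R$ | noise amplification of the network |
| $\rho$ | largest effective resistance |

## II. Preliminaries

Throughout, $N\ge2$ and $d\ge\ln N$. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### A. Network Settings

Round $t$ uses a doubly stochastic matrix $W^{(t)}$ with positive diagonal. Its entry $w_{ij}^{(t)}$ is positive exactly when $j$ sends to $i$. For some $B$, the links of any $B$ consecutive rounds form a strongly connected graph. The nodes know the matrices. The network is *fixed* if $W^{(t)}=W$ for all $t$.

Let $P_{t,s}=W^{(t-1)}\cdots W^{(t-s)}$, with $P_{t,0}=I$, and define
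$$R_t=\max_{a,a'}\sum_{s=0}^t\|(e_a-e_{a'})^{\top}P_{t,s}\|_2^2\ \ge 2 .$$
On a fixed network, $R_t$ increases to a finite limit $R$. For such a network we also set
$$\mathcal E(f)=\tfrac12\sum_{i,j}w_{ij}(f_i-f_j)^2=f^\top(I-W)f,\qquad \rho=\max_{f\text{ nonconstant}}\frac{(\max f-\min f)^2}{\mathcal E(f)} .$$
Thus $\rho$ is the largest effective resistance for the conductances $(w_{ij}+w_{ji})/2$.

### B. Security Model

With doubly stochastic weights, the normalizing scalars of Push-Sum equal one. We absorb the initial values into $\mathbf u^{(0)}$ and set $\mathbf x^{(0)}=0$. DPPS then reads
$$\mathbf s_i^{(t)}=\mathbf x_i^{(t)}+\mathbf u_i^{(t)},\qquad \mathbf y_i^{(t)}=\mathbf s_i^{(t)}+\mathbf n_i^{(t)},\qquad \mathbf x_i^{(t+1)}=\sum_jw_{ij}^{(t)}\mathbf y_j^{(t)}. \tag{1}$$
The real sensitivity is
$$\Delta^{(t)}=\max_{a,a'}\|\mathbf s_a^{(t)}-\mathbf s_{a'}^{(t)}\|_1 .$$
The nodes agree on a number $S^{(t)}$ and draw the noise entries independently from $\mathrm{Lap}(0,S^{(t)}/\varepsilon)$. If $S^{(t)}\ge\Delta^{(t)}$, the conditional densities of any two nodes' messages differ by a factor of at most $e^\varepsilon$. This is the per-round guarantee of [1]. As there, it does not account for what the estimator's broadcasts reveal.

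### C. Estimation Problem

The *view* of a node in round $t$ consists of its own perturbations up to round $t$, its own earlier noise, and the messages it has received in earlier rounds.

**Definition 1** (Sound estimator). *In each round, before noise is added, the nodes write bits on a public board. The board determines who writes next and when the round's writing ends. Each bit is a measurable function of the board and the writer's view, and $S^{(t)}$ is a function of the board. The estimator is sound if $S^{(t)}\ge\Delta^{(t)}$ for all $t$ and all values of the perturbations and noise.*

**Definition 2** (Rate and overhead). *In the reference run, all perturbations vanish and the noise entries are independent $\mathrm{Lap}(0,1)$ variables. An estimator has rate $\beta$ if, in this run, it writes at most $\beta$ bits in expectation in each round. Its overhead is*
$$\limsup_{t\to\infty}\frac{\mathbb ES^{(t)}}{d+\mathbb E\Delta^{(t)}} .$$

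The reference run isolates the response to the noise, which is the part that DPPS feeds back. The term $d$ is the expected norm of one noise vector. It is needed because $\Delta^{(t)}=0$ on the uniformly weighted complete graph.

**Problem 1.** *Find the least overhead of a sound estimator of small rate.*

A *form* is a vector $\phi=\sum_{i,r}\phi(i,r)\mathbf n_i^{(r)}$ with deterministic real coefficients. We write $|\phi|$ and $(\phi,\phi')$ for the Euclidean norm and inner product of the coefficient arrays. In the reference run, $\mathbf y^{(t)}=\sum_sP_{t,s}\mathbf n^{(t-s)}$. Hence
$$|\phi|\le\sqrt{R_t}\quad\text{if $\phi$ is a difference of two convex combinations of the }\mathbf y_i^{(t)}. \tag{2}$$

**Lemma 1.** *Let $Z$ be the largest $L_1$ norm among at most $N^2$ forms with $|\phi|\le A$.*

*(a) In the reference run, $\mathbb Ee^{Z/(2A)}\le e^{4d}$, and so $\mathbb EZ\le8Ad$. This remains true if each round's noise scale is at most $1$ and is chosen from the past.*

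*(b) In the reference run, $d+\mathbb E\Delta^{(t)}\ge\frac d2\sqrt{R_t}$ and $d+\mathbb E\Delta^{(t+1)}\le9d\sqrt{R_t}$.*

*Proof.* A Laplace variable $X$ of scale at most $1$ satisfies $\mathbb Ee^{\lambda X}\le(1-\lambda^2)^{-1}\le e^{2\lambda^2}$ for $|\lambda|\le1/2$. Conditioning round by round gives $\mathbb Ee^{\langle \mathbf v,\phi\rangle/(2A)}\le e^{d/2}$ for each $\mathbf v\in\{\pm1\}^d$. Summing over sign vectors and forms gives $N^22^de^{d/2}\le e^{4d}$, which proves (a).

A coordinate $X$ of a form has $\mathbb EX^2=2|\phi|^2$ and $\mathbb EX^4\le24|\phi|^4$. By Hölder's inequality, $\mathbb E|X|\ge|\phi|/2$. Thus $\mathbb E\Delta^{(t)}\ge\frac d2\sqrt{R_t-2}$, which gives the first bound in (b). The second follows from (a) and (2). ∎

## III. Methodology

### A. Moving-Average Estimator

Consider a fixed network. The messages of two neighbors differ by at least the order of one noise vector, but their time averages are much closer. We therefore compare two distant nodes through a chain of time averages.

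> **Algorithm 1: Moving-Average Sensitivity Estimation**
>
> **Input:** A number $\eta\in(0,1]$, and lengths $b_{ij}=b_{ji}>0$ on the links between distinct nodes. Let $L$ be the diameter of the network under these lengths, with directions ignored. Set $\mathbf c_j^{(0)}=0$ for all $j$.
>
> In round $t$, node $i$ does the following.
>
> 1. Compute
> $$S_i^{(t)}=\max\Big\{4\|\mathbf s_i^{(t)}-\mathbf c_i^{(t)}\|_1,\ \max_{j\ne i:\,w_{ij}>0}\frac{2L}{b_{ij}}\|\mathbf c_i^{(t)}-\mathbf c_j^{(t)}\|_1\Big\}. \tag{3}$$
> 2. Broadcast this scalar and set $S^{(t)}=\max_jS_j^{(t)}$.
> 3. After the messages arrive, set $\mathbf c_j^{(t+1)}=(1-\eta)\mathbf c_j^{(t)}+\eta\mathbf y_j^{(t)}$ for every $j$ with $w_{ij}>0$.

A node stores one vector per in-neighbor, and its work is of the same order as the averaging step in (1). Poor tuning can hurt accuracy but not soundness.

**Lemma 2.** *Algorithm 1 is sound for every choice of $\eta$ and of the lengths.*

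*Proof.* Summing the second term of (3) along a shortest path gives $\|\mathbf c_a^{(t)}-\mathbf c_{a'}^{(t)}\|_1\le S^{(t)}/2$. Each endpoint adds at most $S^{(t)}/4$. ∎

### B. Choice of Parameters

In the reference run, the coefficients of $\mathbf c_i^{(t)}-\mathbf c_j^{(t)}$ depend on time only through the lag. Their norm is therefore nondecreasing in $t$. We choose
$$b_{ij}=\lim_{t\to\infty}|\mathbf c_i^{(t)}-\mathbf c_j^{(t)}|\ \ge\sqrt2\,\eta .$$
A smaller $\eta$ brings the averages closer together, but lets them lag behind the drifting network mean. The next lemma bounds both effects. Its last step is Duffin's comparison of extremal length with effective resistance [9].

**Lemma 3.** *With these lengths, the reference run satisfies*
$$|\mathbf s_i^{(t)}-\mathbf c_i^{(t)}|\le2\sqrt R+(N\eta)^{-1/2},\qquad L^2\le4\eta NR\rho .$$

*Proof.* A bar denotes the network mean, and a tilde the deviation from it. By (2) and convexity, $\tilde{\mathbf y}_i^{(t)}$, $\tilde{\mathbf s}_i^{(t)}$ and $\tilde{\mathbf c}_i^{(t)}$ all have coefficient norm at most $\sqrt R$. Moreover,
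$$\bar{\mathbf s}^{(t)}-\bar{\mathbf c}^{(t)}=\sum_{s=1}^t(1-\eta)^s\,\bar{\mathbf n}^{(t-s)}$$
has squared coefficient norm at most $1/(N\eta)$. This proves the first bound.

For the second, put $\hat{\mathbf n}^{(t+1)}=\sum_{r=0}^t\eta(1-\eta)^r\mathbf n^{(t-r)}$. Averaging (1) over time gives $\mathbf c^{(t+1)}=W\mathbf c^{(t)}+\hat{\mathbf n}^{(t+1)}$. Together with Step 3, this yields
$$(I-W)\mathbf c^{(t)}=\hat{\mathbf n}^{(t+1)}-\eta(\mathbf y^{(t)}-\mathbf c^{(t)}).$$
Pairing both sides with $\tilde{\mathbf c}^{(t)}$, we obtain
$$\tfrac12\sum_{i,j}w_{ij}|\mathbf c_i^{(t)}-\mathbf c_j^{(t)}|^2=\sum_i(\tilde{\mathbf c}_i^{(t)},\hat{\mathbf n}_i^{(t+1)})-\eta\sum_i(\tilde{\mathbf c}_i^{(t)},\tilde{\mathbf y}_i^{(t)}-\tilde{\mathbf c}_i^{(t)}). \tag{4}$$
The last term has absolute value at most $2\eta NR$.

Let $J=\mathbf 1\mathbf 1^\top/N$, so that $\tilde{\mathbf c}^{(t)}=\sum_{s<t}(W^s-J)\hat{\mathbf n}^{(t-s)}$. The product $(\hat{\mathbf n}_j^{(r)},\hat{\mathbf n}_i^{(t+1)})$ vanishes for $i\ne j$. For $i=j$, it lies in $[0,\eta]$ and does not depend on $i$. The first sum on the right of (4) is therefore at most
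$$\eta\sum_{s\ge0}|\mathrm{tr}(W^s-J)|\le2\eta\sum_{s\ge0}\|W^s-J\|_F^2\le2\eta NR .$$
Here we applied the Cauchy–Schwarz inequality to $W^s-J=(W^{\lfloor s/2\rfloor}-J)(W^{\lceil s/2\rceil}-J)$.

Letting $t\to\infty$ gives $\frac12\sum_{i\ne j} w_{ij}b_{ij}^2\le4\eta NR$. Let $f$ be the distance from one endpoint of a pair at distance $L$. Then $|f_i-f_j|\le b_{ij}$ on every link, so $L^2\le\rho\,\mathcal E(f)\le4\eta NR\rho$. ∎

**Lemma 4.** *Every fixed network has $1\le\rho\le16NR$. If $W$ is normal, then $\rho\le2R$.*

*Proof.* Taking $f=e_a$ gives $\rho\ge1$.

Suppose $W$ is normal. Expand $e_a-e_{a'}$ in an orthonormal eigenbasis, with coefficients $\alpha_\lambda$. The effective resistance between $a$ and $a'$ is $\sum_{\lambda\neq1}|\alpha_\lambda|^2/(1-\mathrm{Re}\,\lambda)$. The corresponding sum in the definition of $R$ is $\sum_{\lambda\ne1}|\alpha_\lambda|^2/(1-|\lambda|^2)$. The inequality $1-|\lambda|^2\le2(1-\mathrm{Re}\,\lambda)$ gives $\rho\le2R$.

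For general $W$, let $\kappa$ be the least value of $\sum_{i\in V,j\notin V}w_{ij}$ over nonempty proper subsets $V$. Double stochasticity makes the two directions of every cut equally heavy. If $g_1,\dots,g_{N-1}$ are the gaps between the sorted values of $f$, then
$$\mathcal E(f)\ge\kappa\sum_k g_k^2\ge\frac\kappa N\Big(\sum_k g_k\Big)^2.$$
Hence $\rho\le N/\kappa$.

Now take a minimizing set $V$ of size $m\le N/2$, and let $v=\mathbf 1_V/m-\mathbf 1_{V^c}/(N-m)$. This is a convex combination of vectors $e_a-e_{a'}$. All entries of $v^\top W^s$ lie in $[-1/m,1/m]$. Their sum over $V$ starts at $1$ and changes by at most $2\kappa/m$ per step. For $0\le s\le m/(4\kappa)$, this sum is at least $1/2$, so $\|v^\top W^s\|_2^2\ge1/(4m)$. It follows that $R\ge1/(16\kappa)$. ∎

### C. Time-Varying Networks

Put $\boldsymbol\zeta^{(r)}=\mathbf u^{(r)}+\mathbf n^{(r)}$ for $r<t$, and $\boldsymbol\zeta^{(t)}=\mathbf u^{(t)}$. Node $i$ can compute its own contribution to $\mathbf s_a^{(t)}-\bar{\mathbf s}^{(t)}$, namely
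$$\phi_{ai}=\sum_{s=0}^t\big(P_{t,s}(a,i)-1/N\big)\boldsymbol\zeta_i^{(t-s)}.$$
Let $b'_{ai}>0$ be the Euclidean norm of these $t+1$ coefficients. Node $i$ broadcasts
$$S_i^{(t)}=2\sqrt{NR_t}\,\max_a\|\phi_{ai}\|_1/b'_{ai}, \tag{5}$$
and the network again takes the maximum. Since $\sum_i(b'_{ai})^2\le R_t$, we have $\sum_ib'_{ai}\le\sqrt{NR_t}$. Thus $\|\mathbf s_a^{(t)}-\bar{\mathbf s}^{(t)}\|_1\le S^{(t)}/2$ for every $a$, and the estimator is sound.

## IV. Theoretical Guarantees

### A. Accuracy Guarantee

**Theorem 1.** *On every fixed network, Algorithm 1 with $\eta=1/(N\sqrt{R\rho})$ and the lengths above is sound. It can be implemented at rate $17N$ with overhead $O(1+(\rho/R)^{1/4})$. This is always $O(N^{1/4})$. It is $O(1)$ if $W$ is normal, in particular if $W$ is symmetric or circulant.*

*Proof.* By Lemma 3, in the reference run $S^{(t)}$ is the largest $L_1$ norm among at most $N^2$ forms with coefficient norm at most
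$$A=8\sqrt R+4(R\rho)^{1/4}. \tag{6}$$
Lemma 1(a) gives $\mathbb ES^{(t)}\le8Ad$. Round each scalar up to the nearest $2^kAd$ with $k\ge0$ an integer, and write $k$ in unary using $k+1\le2^k$ bits. The rounded estimate is sound and has mean at most $17Ad$. Each node writes at most $17$ bits in expectation. Lemmas 1(b) and 4 complete the proof. ∎

**Theorem 2.** *On every time-varying network, the estimator (5) is sound and can be implemented at rate $17N$ with overhead $O(N^{1/2})$.*

*Proof.* Repeat the preceding argument with $A=2\sqrt{NR_t}$. ∎

Theorem 1 also controls the actual protocol, in which the estimate sets the noise scale.

**Corollary 1.** *Run DPPS on a fixed network with the unrounded estimator of Theorem 1 and $\varepsilon\ge20Ad$, where $A$ is given by (6). Let the perturbations be chosen adaptively, with $\|\mathbf u_i^{(t)}\|_1\le\mathfrak C$. There is a constant $K$, depending only on $W$, such that $S^{(t)}\le2K\mathfrak C$ for all $t\le T$ with probability at least $1-Te^{-d}$.*

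*Proof.* Each scaled vector in (3) is the sum of a perturbation part and a noise part. Its coefficients decay geometrically with the lag. The perturbation part therefore has norm at most $K\mathfrak C$ for some $K=K(W)$.

Switch the noise off from the first round in which $S^{(t)}>2K\mathfrak C$. All noise scales are then at most $2K\mathfrak C/\varepsilon$. By Lemma 1(a) and Markov's inequality, all noise parts in a given round $t\ge1$ have norm at most $10Ad\cdot2K\mathfrak C/\varepsilon\le K\mathfrak C$, except with probability $e^{-d}$. A union bound over the rounds finishes the proof. ∎

### B. Lower Bounds

**Theorem 3.** *The following statements hold for all sufficiently large integers $m$.*

*(a) There is a fixed network with $N=2^{m^2+m}$ nodes on which every sound estimator of rate at most $d/N^8$ has overhead at least $N^{1/4}e^{-O(\sqrt{\ln N})}$.*

*(b) There is a periodic network with $N=2^{m+1}$ nodes and weights in $\{0,\frac12,1\}$ on which every sound estimator of rate at most $d/N^8$ has overhead $\Omega(N^{1/2}/\ln^{3/2}N)$.*

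The networks are constructed in Section V, and the proof is in the Appendix. The bounds also hold for randomized estimators that are sound for every value of their coins.

Consequently, for rates $17N\le\beta\le d/N^8$, the optimal worst-case exponent of $N$ is $0$ for fixed normal weights, $1/4$ for fixed weights, and $1/2$ for time-varying weights. One scalar per node attains each exponent.

## V. Network Examples

### A. The Directed Ring

The 2-Out graph of [1] has $W=(I+\Pi)/2$, where $\Pi$ is the cyclic shift. The estimator of [1] depends on the noise only through the norms $\|\mathbf n_i^{(r)}\|_1$.

**Proposition 1.** *On the 2-Out graph with $N\ge4$ even, every sound estimator that depends on the noise only through these norms has overhead $\Omega(N^{3/2})$.*

*Proof.* Let $v=e_a-e_{a+N/2}$ and $\gamma=\cos(\pi/N)$. Keeping their norms, we may place all noise vectors on one axis with signs of our choice. Soundness then forces
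$$S^{(t)}\ge\sum_{s=1}^t\sum_i|(v^\top W^s)_i|\,\|\mathbf n_i^{(t-s)}\|_1 . \tag{7}$$
Pairing with the first Fourier character gives $\|v^\top W^s\|_1\ge2\gamma^s$. Hence $\liminf_t\mathbb ES^{(t)}=\Omega(dN^2)$. On the other hand, Parseval's identity gives
$$R\le\frac4N\sum_{r=1}^{N-1}\sin^{-2}(\pi r/N)=O(N).$$
Apply Lemma 1(b). ∎

**Remark 1.** This gap carries over to the privacy budget. In DPPS, a Chernoff bound shows that with probability at least $1-NTe^{-d/6}$, every noise vector before round $T$ has at least half its conditional mean norm. On this event, induction in (7) gives
$$S^{(t)}\ge(\gamma d/\varepsilon)\,[\gamma(1+d/\varepsilon)]^{t-1}S^{(0)},\qquad1\le t\le T.$$
If $S^{(0)}>0$ and there is no synchronization, such an estimator therefore grows exponentially unless $\varepsilon=\Omega(dN^2)$. With Algorithm 1, Corollary 1 applies already at a budget $\varepsilon=O(d\sqrt N)$.

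### B. A Fixed Network

A hard network must be long and thin, and yet disperse noise quickly. We use the persistent walks of Diaconis, Holmes, and Neal [12], running $m$ of them at once on different time scales.

Let $n=2^{m^2}$ and take the node set $\mathbb Z_n\times\{0,1\}^m$. For $j\in[m]$, put $q_j=2^{-jm}/8$. Let $W_j$ be the transition matrix of the following move:

1. Flip bit $j$ with probability $q_j$.
2. If that bit is now $1$, advance the position in $\mathbb Z_n$ by one with probability $1/2$.

The matrix $W=W_1\cdots W_m$ is doubly stochastic and irreducible, and its diagonal is positive.

**Lemma 5.** *This network has $R=O(m^22^m)$.*

*Proof.* Take the Fourier transform in the position. At frequency $\theta$, the matrix $W$ becomes $\widehat W(\theta)=\bigotimes_jM_{q_j}$, where
$$M_q=\begin{pmatrix}1-q&q\omega\\ q&(1-q)\omega\end{pmatrix},\qquad\omega=\frac{1+e^{\mathrm i\theta}}2,\qquad|1-\omega|=|\sin(\theta/2)|.$$
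Each $M_q$ is a contraction. We claim that
$$\sum_{s\ge0}\|M_q^s\|_F^2\le32/q\qquad\text{whenever }q\le|1-\omega|/8 . \tag{8}$$

For $|z|=1$, set $\alpha=z-(1-q)$ and $\alpha'=z-(1-q)\omega$. Then $|\alpha|,|\alpha'|\ge q$ and $|\alpha-\alpha'|\ge4q$, so $|\alpha\alpha'|\ge2q^2$. The determinant of $zI-M_q$ is $\alpha\alpha'-q^2\omega$, whose modulus is thus at least $|\alpha\alpha'|/2$.

It follows that $M_q$ has spectral radius less than one, and that each entry of $(zI-M_q)^{-1}$ has modulus at most $2/\min(|\alpha|,|\alpha'|)$. The means of $|\alpha|^{-2}$ and $|\alpha'|^{-2}$ over the unit circle are each at most $1/q$. Parseval's identity on the circle proves (8).

For $\theta\ne0$ we have $2/n\le|1-\omega|\le1$. Choose $j\in[m]$ with $2^{-jm}\le|1-\omega|\le2^{-(j-1)m}$. Applying (8) to the $j$-th factor bounds the operator norms by
$$\sum_s\|\widehat W(\theta)^s\|^2\le256\cdot2^m/|\sin(\theta/2)|.$$
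For $\theta=0$, the norm of $\widehat W(0)$ on zero-sum vectors is $1-2q_m$, so the corresponding sum is at most $4n$.

The transform of $e_a-e_{a'}$ has squared norm at most $4$ at every frequency, and its entries sum to zero at $\theta=0$. Therefore
$$R\le\frac4n\Big(4n+256\cdot2^m\sum_{r=1}^{n-1}\frac1{\sin(\pi r/n)}\Big)=O(2^m\ln n).\qquad∎$$

### C. A Periodic Network

The second construction imitates the doubling schedule of the exponential graph [13], using only short links. Let $n=2^m$ and take the node set $\mathbb Z_n\times\{0,1\}$, so that $N=2n$.

Let $H$ average the two nodes at each position. Let $F$ act as the identity on $\mathbb Z_n\times\{0\}$ and as the 2-Out matrix on $\mathbb Z_n\times\{1\}$. Define the words
$$G_0=H,\qquad G_{j+1}=G_jF^{2^j}H.$$
Call $G_{m+1}$ a *sweep*. It has at most $2N$ letters.

One period of the network, read backward in time, consists of $m$ sweeps followed by $N^2$ identity matrices. Its length $\tau$ lies in $[N^2,2N^2]$, and at most $2mN$ of its matrices differ from $I$. As in (1), noise is added in every round.

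**Lemma 6.** *If $t$ is a multiple of $\tau$, then $R_t=O(\ln N)$.*

*Proof.* At frequency $2\pi r/n$, the product $G_j$ is the projection onto constants in $\mathbb C^2$, multiplied by
$$\prod_{i<j}\frac{1+\omega^{2^i}}2=2^{-j}\sum_{l<2^j}\omega^l .$$
For $0<|r|\le n/2$, this factor has modulus at most $\min(1,n2^{-j}/|r|)$. At $r=0$, the projection annihilates the transform of every zero-sum vector.

Hence a sweep multiplies the norm of a zero-sum vector by at most $1/2$. Also, for $v=e_a-e_{a'}$,
$$\|v^\top G_j\|_2^2\le\frac8n\sum_{r\ge1}\min\big(1,(n2^{-j}/r)^2\big)\le16\cdot2^{-j}.$$

The matrices $P_{t,s}$ are the prefixes of the periodic word, and $\|v^\top P_{t,s}\|_2$ is nonincreasing in $s$. For each $0\le j\le m$, the $2^j+1$ prefixes from $G_j$ up to but excluding $G_{j+1}$ contribute at most $32$ to $R_t$.

After $i\ge1$ complete sweeps, the squared norm is at most $(16/N)4^{1-i}$. At most $2N$ prefixes contain exactly $i$ complete sweeps, with $N^2$ more when $m$ divides $i$. These terms sum to $O(1)$. ∎

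## VI. Conclusion

Under noise of a fixed scale, one scalar per node certifies the sensitivity of DPPS with constant overhead on fixed networks with normal weights. On general fixed networks and on time-varying networks, the optimal exponents in high dimension are $1/4$ and $1/2$.

Subpolynomial gaps remain between the upper and lower bounds. We have not optimized the exponent $8$ in the rate restriction, or the response $K$ to persistent perturbations. We also leave open a version of Theorem 3 in which the estimate sets the noise scale.

## Appendix: Proof of Theorem 3

### A. Lemmas for Layered Networks

For two laws on $\{\pm1\}^d$, let $\mathsf T$ denote the least expected Hamming distance over all their couplings. It is a metric.

**Lemma 7** (Marton [10]). *If $\mu$ is a product law on $\{\pm1\}^d$, then every law $\mu'$ satisfies $\mathsf T(\mu',\mu)\le\sqrt{d\,D_{\mathrm{KL}}(\mu'\|\mu)/2}$, with the divergence measured in nats.*

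A *layering* of length $\ell$ and width $\nu$ is a map $\chi$ from the nodes onto $[\ell]$ with two properties. Each layer $\chi^{-1}(k)$ has at most $\nu$ nodes, and $|\chi(i)-\chi(j)|\le1$ on every link of every round.

**Lemma 8.** *Suppose the network has a layering of length $\ell\ge6$ and width $\nu$. Let $1\le\tau\le\min(t,2N^2)$, and suppose that at most $\tau'$ of the matrices $W^{(t-\tau)},\dots,W^{(t-1)}$ differ from $I$. In the reference run, every sound estimator of rate $\beta\le d/N^8$ satisfies*
$$\mathbb ES^{(t+1)}\ge d\Big(\frac g2-6\sqrt{R_t}\Big),\qquad g=\frac1{\sqrt{12\ln N}}\Big(\sqrt{\frac N\tau}+\frac{\sqrt{3\nu\tau'}}\ell\Big)^{-1}.$$

The proof builds a run with a large disagreement in which each layer's view, jointly with the board, has its reference distribution. The construction adapts the classical gluing of consistent marginals along a chain [11].

*Proof.* All perturbations are zero throughout.

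**Step 1: Local views.** Call rounds $t-\tau+1,\dots,t$ the *window*. Let $\mathcal P$ consist of all earlier messages, together with the estimator's coins if it has any. Define

- $Y_k$ to be $\mathcal P$ and the window messages sent by layers $k-1,k,k+1$;
- $U_k$ to be $\mathcal P$ and the window messages sent by layers $k,k+1$;
- $M$ to be the bits written in rounds $t-\tau+2,\dots,t+1$.

Nonexistent layers are ignored. The earlier part of the board is determined by $\mathcal P$, so $S^{(t+1)}$ is a function of $(\mathcal P,M)$. Given $\mathcal P$, the possible strings $M$ are prefix-free. Their conditional entropy therefore satisfies
$$\mathsf H(M\mid\mathcal P)\le\beta\tau\le2dN^{-6}. \tag{9}$$

Every array of messages arises from some noise, namely $\mathbf n^{(r)}=\mathbf y^{(r)}-W^{(r-1)}\mathbf y^{(r-1)}$. This formula also shows that $Y_k$ determines the view of each node in layer $k$. Induction over the written bits gives the following property.

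> (∗) Suppose that, for each $k$, an array has the same $Y_k$ as some array that produces the string $M$. Then it also produces $M$.

**Step 2: A tilt that is locally hard to detect.** For $t-\tau\le r\le t$, put $h_r=(r-t+\tau)/\tau$. Let $\chi_k$ be $\chi$ clipped to the interval $[k-1,k+1]$, and define
$$z(i,r)=gh_r\chi(i)/\ell,\qquad z_k(i,r)=gh_r\chi_k(i)/\ell .$$
Thus $z_k=z$ on layers $k-1,k,k+1$. To add $z_k$ to one coordinate of the window messages, we add to that coordinate of the window noise the array
$$\psi_k(\cdot,r)=\frac g\ell\Big[\frac{\chi_k}\tau+h_{r-1}(I-W^{(r-1)})\chi_k\Big].$$
The vector $(I-W^{(r-1)})\chi_k$ has entries in $[-1,1]$ and is supported on those three layers. It vanishes when $W^{(r-1)}=I$. Hence
$$\|\psi_k\|_2\le g\Big(\sqrt{N/\tau}+\sqrt{3\nu\tau'}/\ell\Big)=\alpha,\qquad\alpha:=(12\ln N)^{-1/2}.$$

For each coordinate $j\in[d]$, define
$$\sigma_{k,j}=\sum_{i,r}\psi_k(i,r)\,\mathrm{sgn}(n_{i,j}^{(r)}).$$
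A standard Laplace variable satisfies $\mathbb E[\mathrm{sgn}(X)f(X)]=\mathbb Ef'(X)$ for smooth $f$ with bounded derivative. So, for a smooth function $f$ of the messages with bounded gradient,
$$\mathbb E[\sigma_{k,j}f]=\mathbb E[\partial_{k,j}f], \tag{10}$$
where $\partial_{k,j}$ differentiates along $z_k$ in coordinate $j$. Since $z_k=z_{k+1}$ on layers $k$ and $k+1$, testing (10) against functions of $U_k$ gives
$$\mathbb E[\sigma_{k,j}\mid U_k]=\mathbb E[\sigma_{k+1,j}\mid U_k]. \tag{11}$$

Let $\sigma^*_{k,j}$ be $\sigma_{k,j}$ clipped to $[-1,1]$. By Hoeffding's inequality,
$$\mathbb E(\sigma_{k,j}-\sigma^*_{k,j})^2\le\int_0^\infty4x\,e^{-(1+x)^2/(2\alpha^2)}dx\le4\alpha^2e^{-1/(2\alpha^2)}\le N^{-6}. \tag{12}$$

**Step 3: Sign vectors.** Given the noise, draw $\mathbf v_k\in\{\pm1\}^d$ with independent entries of means $\sigma^*_{k,j}$. The $d$ coordinates of the reference run are independent. Thus, given $U_k$, each of $\mathbf v_k$ and $\mathbf v_{k+1}$ has a product law. By (11) and (12), the expected $\mathsf T$-distance between these two laws is at most $dN^{-3}$.

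Now condition on $M$ as well. For either vector $\mathbf v$, the expected divergence of the new law from the old one is the mutual information $I(\mathbf v;M\mid U_k)\le \mathsf H(M\mid\mathcal P)$. By Lemma 7, Jensen's inequality and (9), each law moves by at most $dN^{-3}$ in expectation. Therefore
$$\mathbb E\,\mathsf T\big(\mathrm{Law}(\mathbf v_k\mid M,U_k),\ \mathrm{Law}(\mathbf v_{k+1}\mid M,U_k)\big)\le3dN^{-3}. \tag{13}$$

**Step 4: Gluing.** We construct a new random array. First sample $(M,Y_1,\mathbf v_1)$ from its reference law. Given $(M,Y_k,\mathbf v_k)$ with $k<\ell$, proceed as follows.

1. Sample $\mathbf v_{k+1}$ from an optimal coupling in (13), conditionally on $\mathbf v_k$. The triple $(M,U_k,\mathbf v_{k+1})$ then has its reference law.
2. If layer $k+2$ exists, sample its window messages from their reference conditional law given that triple.

Write $\mathbb E'$ for expectation in this construction. Every triple $(M,Y_k,\mathbf v_k)$ has its reference law. By (∗), the new array almost surely produces $M$. The expected output of the estimator is therefore unchanged. Summing (13) over at most $N$ layers also gives
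$$\mathbb E'\|\mathbf v_1-\mathbf v_k\|_2^2\le12dN^{-2}. \tag{14}$$

**Step 5: Disagreement of the new array.** Choose a node $a_k$ in each layer $k$. Set
$$\mathbf p_0=\mathbf x_{a_1}^{(t+1)},\qquad\mathbf p_k=\mathbf y_{a_k}^{(t)}\ \ (1\le k<\ell),\qquad\mathbf p_\ell=\mathbf x_{a_\ell}^{(t+1)},$$
and let $\phi_k=\mathbf p_k-\mathbf p_{k-1}$. Each $\phi_k$ is a linear function of $Y_k$, so (2) gives $\mathbb E'\|\phi_k\|_2^2\le2dR_t$.

Write $\phi_k[z]$ for this linear function evaluated on the scalar array $z$. By (10), (12) and the Cauchy–Schwarz inequality,
$$\mathbb E'\langle\phi_k,\mathbf v_k\rangle=\sum_j\mathbb E[\phi_{k,j}\sigma^*_{k,j}]\ge d\,\phi_k[z]-dN^{-3}\sqrt{2R_t}.$$
By (14), replacing $\mathbf v_k$ with $\mathbf v_1$ loses at most $d\sqrt{24R_t}/N$.

The vector $\mathbf p_0$ averages messages from layers $1$ and $2$, and $\mathbf p_\ell$ averages messages from layers $\ell-1$ and $\ell$. Hence the sum telescopes to give
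$$\sum_k\phi_k[z]\ge g(\ell-3)/\ell\ge g/2 .$$
Applying soundness to the new array, we conclude that
$$\mathbb ES^{(t+1)}\ge\mathbb E'\|\mathbf p_\ell-\mathbf p_0\|_1\ge\sum_{k=1}^\ell\mathbb E'\langle\phi_k,\mathbf v_1\rangle\ge d\Big(\frac g2-6\sqrt{R_t}\Big).\qquad∎$$

### B. Main Proof of Theorem 3

Whenever Lemma 8 applies, Lemma 1(b) gives
$$\frac{\mathbb ES^{(t+1)}}{d+\mathbb E\Delta^{(t+1)}}\ge\frac g{18\sqrt{R_t}}-\frac23 . \tag{15}$$
For a position $p\in\mathbb Z_n$, let $|p|$ be its cyclic distance from $0$.

(a) In the network of Section V-B, a link changes the position by at most $m$. Thus $\chi=1+\lfloor|p|/m\rfloor$ is a layering with $\ell\ge n/(2m)$ and $\nu=2m2^m$. Taking $\tau=\tau'=\lceil N^{3/2}\rceil$ gives $g\ge N^{1/4}2^{-O(m)}$.

By Lemma 5, $R_t\le2^{O(m)}$. Since $m=O(\sqrt{\ln N})$, the ratio in (15) is at least $N^{1/4}e^{-O(\sqrt{\ln N})}$ for every $t\ge\tau$.

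(b) In the network of Section V-C, $\chi=1+|p|$ is a layering with $\ell\ge N/4$ and $\nu=4$. Take $\tau$ to be the period and $\tau'=2mN$. Then $g=\Omega(\sqrt N/\ln N)$.

By Lemma 6, the ratio in (15) is $\Omega(\sqrt N/\ln^{3/2}N)$ whenever $t$ is a positive multiple of $\tau$. Taking the limit superior completes the proof. ∎
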